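\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ch}{\mathcal{E}}
\title{Validity of the fluctuation expansion for neural activity equations at all orders.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Buice, Cowan and Chow extended the Wilson-Cowan rate equation by a hierarchy of equations for normal ordered cumulants. They argued that it may be truncated when each neuron has many inputs and the network is far from a bifurcation. We prove that their expansion is valid at all orders and determine its range. The network may have any size and wiring, with signed weights of size $O(1/N)$ and bounded total input. The gain belongs to a class of bounded analytic functions that includes the logistic, the initial state is Poisson, and the linearized rate equation decays at rate $\lambda$ in the maximum norm. If $G=N\lambda^3$ exceeds a constant times $\log N$, the equations of order $k$ give the mean activity of every neuron with error at most $\lambda(Lk/G)^k$, where $L$ is a constant, for all $k$ up to a small multiple of $G$. Similar bounds hold for correlations, and the best truncation is exponentially accurate. The estimate holds for times of order $G$ on every such network, and for exponentially long times on networks of polynomial growth. Examples show that the factorial growth in $k$, the power $\lambda^3$, and (at fixed $\lambda$) the time limit cannot be improved in general.
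\end{abstract}

\section{Introduction}

A rate equation describes the mean activity of a stochastic network only to the extent that correlations can be ignored. The usual remedy is to add equations for the correlations. These involve higher correlations, and the sequence must be cut off somewhere. The resulting equations are widely used, but they come with no estimate of what the cut has cost. In particular, one does not know whether going one order further will help.

\citet{bcc}, building on \citet{bc}, proposed a systematic way to make the cut for networks of the type introduced by \citet{wc}. They measured each cumulant by its departure from the Poisson value, and ordered the terms of the hierarchy by the number of loops in a path integral. They argued that two quantities control the expansion, the number $N$ of inputs to a neuron and the distance $\lambda$ from an instability, and that the relevant combination is $N\lambda$. The total number of neurons was to play no role. They supported this with a steady state calculation and with simulations of the second order equations.

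Here we prove that the equations of every order are accurate, with explicit dependence on the order, the connectivity and the stability, and with constants that do not depend on the size of the network. The assumptions are listed in section~\ref{sec:model}. The result confirms the proposal and amends it in two ways. First, the combination that controls the expansion in general is $N\lambda^3$. Second, linear stability protects the expansion only for a limited time. On some very stable networks the true activity departs from the truncated equations after a time of order $N$.

Closed equations for neural correlations have been derived by \citet{gs}, \citet{bressloff}, \citet{dahmen}, \citet{ocker} and \citet{painchaud}, among others. \citet{grima} assessed cumulant closures for chemical kinetics by comparison with the system size expansion. These treatments do not bound the remainder. Rigorous work on higher correlations has mostly concerned exchangeable particles with all-to-all coupling. There, centered correlation functions were bounded by \citet{pps}. The cumulant of fixed order $m$ is known to be $O(N^{1-m})$ on bounded time intervals \citep{duerinckx,hcr}, and uniformly in time for certain diffusions \citep{bd}. \citet{gast} justify expansions in $1/N$ for finitely many populations. For heterogeneous systems, \citet{ag} justify the first correction to mean field theory and \citet{lyz} give quantitative bounds on the dependence between particles. We know of no earlier bound on a cumulant closure that is uniform in its order and in the size of a heterogeneous network, or that tracks the approach to a bifurcation.

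The proof treats the loop counting parameter $h$ as a complex variable. We show that the equations of order $k$ have a bounded solution on a disc of radius proportional to $N\lambda^3/k$. Successive truncations agree to high order at $h=0$, so the Schwarz lemma bounds their difference at the physical value $h=1$. Optimal truncation by Cauchy estimates is a familiar device in averaging theory \citep{neishtadt,bg}. We connect the hierarchy to the master equation through moments of Poisson-Charlier polynomials. These are the $v$-functions of \citet{dp}, or the centered moments in the Poisson representation of \citet{gc}.

In section~\ref{sec:model} we define the equations of order $k$ and state the results. Section~\ref{sec:loop} studies their dependence on $h$, and section~\ref{sec:master} compares them with the master equation. Section~\ref{sec:examples} gives the examples that limit the expansion. Two probabilistic estimates are proved in the appendices.

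\section{Activity equations of arbitrary order}
\label{sec:model}

Let $V$ be a finite set of neurons and let $n_i(t)\in\{0,1,2,\dots\}$ be the activity at $i\in V$. The master equation has the transitions
\begin{equation}
n_i\to n_i+1\ \text{ at rate }\ F_i(n)=f\Big(I_i(t)+\sum_jw_{ij}n_j\Big),
\qquad
n_i\to n_i-1\ \text{ at rate }\ \alpha n_i ,
\end{equation}
where $\alpha>0$ and the inputs $I_i$ are continuous. We write $a_i(t)=\E n_i(t)$. The Wilson-Cowan equation is
\begin{equation}
\dot a^0=-\alpha a^0+f(s^0),\qquad s^0=I+wa^0,\qquad a^0(0)=a(0).
\end{equation}
Let $J^0=\operatorname{diag}(f'(s^0))\,w$, and let $U^0(t,r)$ be the propagator of the linearized equation $\dot x=(J^0-\alpha)x$. We make three assumptions.
\begin{itemize}
\item[(A1)] For some $N\ge2$, $\sum_j|w_{ij}|\le W$ and $|w_{ij}|\le W/N$ for all $i,j$.
\item[(A2)] $0\le f\le M$, and $f'(s)=\int e^{\ii\omega s}\mu(d\omega)$ with $\int e^{\sigma|\omega|}|\mu|(d\omega)\le M$ for some $\sigma>0$. The $n_i(0)$ are independent Poisson variables with means at most $M/\alpha$.
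\item[(A3)] For some $T\le\infty$, $A\ge1$ and $0<\lambda\le\min(1,\alpha)$,
\[
\|U^0(t,r)\|_{\infty\to\infty}\le Ae^{-\lambda(t-r)},\qquad 0\le r\le t<T .
\]
\end{itemize}
The logistic function and the Gaussian distribution function satisfy (A2). The solution $a^0$ need not be stationary. On a bounded time interval (A3) always holds, with $A$ depending on $T$. Throughout, $L$ and $c$ denote large and small positive constants that depend only on $\alpha,W,M,\sigma,A$ and may change from line to line. They do not depend on $|V|$, $N$, $\lambda$, $T$ or the order of truncation.

The normal ordered cumulants are the symmetric tensors $C_m$ defined by
\begin{equation}
S(\theta)=\log\E\prod_i(1+\theta_i)^{n_i}=\sum_{m\ge1}\frac1{m!}\,C_m[\theta,\dots,\theta].
\end{equation}
Thus $C_1=a$ and $C_{ij}=\operatorname{Cov}(n_i,n_j)-a_i\delta_{ij}$. We write $\|C_m\|_\infty$ for the largest absolute value of an entry, repeated indices included.

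The normal ordered gain $\Phi_i(a)$ is the expectation of $F_i$ when the $n_j$ are independent Poisson variables with means $a_j$. By (A2),
\begin{equation}\label{eq:Phi}
\Phi_i(a)=f(0)+\int\big(e^{\ii\omega I_i+\vartheta_i\cdot a}-1\big)\frac{\mu(d\omega)}{\ii\omega},
\qquad \vartheta_{ij}=e^{\ii\omega w_{ij}}-1 .
\end{equation}
This is an entire function of $a$. For polynomial rates, the master equation implies
\begin{equation}\label{eq:hier}
\partial_tS=-\alpha\,\theta\cdot\partial S+\sum_i\theta_i\,e^{-S}\,\Phi_i\big((1+h\theta)\partial\big)\,e^{S}
\end{equation}
with $h=1$. Here $\partial=\nabla_\theta$, vectors are multiplied componentwise, and all derivatives act on $e^S$ only. Indeed, a falling factorial $n_j(n_j-1)\cdots(n_j-r+1)$ has Poisson expectation $a_j^r$ and acts on the generating function as $(1+\theta_j)^r\partial_j^r$. For general rates we use (\ref{eq:hier}) only to define the truncations.

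Expand the right side of (\ref{eq:hier}) in monomials $h^pC_{m_1}\cdots C_{m_b}$ with all $m_\nu\ge2$. The coefficients are functions of $a$. The \emph{grade} of a monomial is $p+\sum_\nu(m_\nu-1)$. The \emph{equations of order $k$} retain the monomials of grade less than $k$. Every term in the equation for $C_m$ has grade at least $m-1$, so these form a closed system for $C_1,\dots,C_k$. We denote by $C_m^{(k)}$ its solution at $h=1$ with the Poisson initial data, and put $a^{(k)}=C_1^{(k)}$.

Order one is $\dot a=-\alpha a+\Phi(a)$. Order two is
\begin{equation}\label{eq:two}
\begin{aligned}
\dot a_i&=-\alpha a_i+\Phi_i+\tfrac12\sum_{j,l}C_{jl}\,\partial_j\partial_l\Phi_i ,\\
\dot C_{ij}&=-2\alpha C_{ij}+\sum_l\big(C_{lj}\,\partial_l\Phi_i+C_{li}\,\partial_l\Phi_j\big)+a_j\,\partial_j\Phi_i+a_i\,\partial_i\Phi_j ,
\end{aligned}
\end{equation}
where $\Phi$ is differentiated with respect to $a$. These are the generalized activity equations of \citet{bcc}. Those authors prescribe the normal ordered gain, whereas we prescribe the transition rate and compute $\Phi$ from it.

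Let $\beta(R)$ be the largest number of neurons from which one neuron can be reached along at most $R$ nonzero weights.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A3)} and put $G=N\lambda^3$. There are constants $c,L,L_0$, with $cL\le1/e$, such that the following holds if $G\ge L_0\log N$.

For every $k\le cG$ the equations of order $k$ have a solution on $[0,T)$, and $\|a^{(k)}-a^0\|_\infty\le L\lambda/G$ there. Suppose that $t<T$ and that at least one of the conditions
\[
\textup{(i)}\ \ t\le cG,\qquad
\textup{(ii)}\ \ t\,\beta\big(L(t+N)\big)\le e^{cG},\qquad
\textup{(iii)}\ \ W\sup|f'|\le\alpha-\lambda
\]
holds. Then, for $m\le cG/\log N$,
\begin{align}
\big\|C_m(t)-C_m^{(k)}(t)\big\|_\infty&\le\lambda^m\Big(\frac{Lk}{G}\Big)^k, && 1\le m\le k\le cG,\label{eq:main}\\
\|C_m(t)\|_\infty&\le(m-1)!\,\lambda\Big(\frac{L}{N\lambda^2}\Big)^{m-1}, && m\ge2.\label{eq:cum}
\end{align}
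\end{theorem}

At fixed $\lambda$, the equations (\ref{eq:two}) therefore give every mean and every pair correlation to $O(N^{-2})$. Each further order gains a factor $1/N$, and the choice $k=\lfloor cG\rfloor$ gives an error of at most $e^{-k}$. If $\beta(R)$ is bounded by a polynomial in $R$ and $N$, as in a neural field with finite range connections, condition (ii) allows times exponentially long in $G$. Condition (iii) places no limit on the time.

\begin{theorem}\label{thm:sharp}
Let $f(s)=1/(1+e^{-s})$ and $\alpha=1$. The following networks satisfy \textup{(A1)--(A3)} with $A=1$, $T=\infty$ and fixed $W$.
\begin{itemize}
\item[(a)] For each $k$ and all $N\ge N_0(k)$, there is a network with $\lambda=1/2$ for which $\|a(1)-a^{(k)}(1)\|_\infty\ge(ck/N)^k$. The constant $c$ does not depend on $k$.
\item[(b)] For all small $\lambda$ there is an all-to-all network with the following properties. If $G\ge L\log N$, then $a_i-a_i^{(1)}\ge c\lambda/G$ at $t=2/\lambda$. If $G\le1$ and $N$ is large, then $a_i-a_i^0\ge1/4$ at $t=N^2$.
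\item[(c)] For all large $N$ there is a network with $\lambda=1/2$ and a time $t\le LN$ at which $\|a(t)-a^{(k)}(t)\|_\infty\ge1/50$ for every $k\le cN$.
\end{itemize}
\end{theorem}

For the network in (b), Theorem~\ref{thm:main} applies at $t=N^2$ once $G\ge L\log N$. The threshold in $G$ is thus located to within a logarithm, and $N\lambda\to\infty$ is not sufficient.

\section{The Loop Parameter as a Complex Variable}
\label{sec:loop}

From now on $G\ge L_0\log N$ with $L_0$ large. Note that $N^{-1/3}\le\lambda\le1$, so any fixed power of $N$ or $1/\lambda$ can be absorbed into a factor $e^{-cG}$.

\subsection{Expansion about the rate equation}

Let $\bar a=a^{(1)}$ and $J=\nabla\Phi(\bar a)$, and let $U$ be the propagator of $J-\alpha$. Since $0\le\Phi_i\le M$ on the positive orthant, $0\le\bar a_i\le M/\alpha$.

For Poisson activities with means in this range, the input to a neuron has variance at most $L/N$. Also $\partial_j\Phi_i$ is the Poisson expectation of $F_i(n+e_j)-F_i(n)$. Taylor's formula gives
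\[
|\Phi_i(a)-f(I_i+(wa)_i)|\le L/N,\qquad
|\partial_j\Phi_i(a)-f'(I_i+(wa)_i)w_{ij}|\le L|w_{ij}|/N .
\]
So $x=\bar a-a^0$ obeys $\dot x=(J^0-\alpha)x+O(\|x\|_\infty^2+1/N)$. Since $N\lambda^2$ is large, (A3) and a continuity argument give
\begin{equation}\label{eq:shift}
\|\bar a-a^0\|_\infty\le L/(N\lambda).
\end{equation}
It follows that $\|J-J^0\|_{\infty\to\infty}\le\lambda/(2A)$. By Gronwall's inequality, $\|U(t,r)\|_{\infty\to\infty}\le Ae^{-\lambda(t-r)/2}$.

We shall need two norms on $\theta\in\mathbb C^V$. Let $|\theta|$ stand for either
\[
\|\theta\|_1\qquad\text{or}\qquad\|\theta\|_d=\max\big(\|\theta\|_1,\,N\|\theta\|_\infty\big).
\]
The first controls individual entries of a tensor. The second controls diffuse averages, such as a synaptic input. In both cases $|U(t,r)^{\top}\theta|\le Le^{-\lambda(t-r)/2}|\theta|$. For the second norm this follows from $|J_{ij}|\le L/N$, $\lambda\le\alpha$ and
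\[
U(t,r)=e^{-\alpha(t-r)}+\int_r^tU(t,u)J(u)e^{-\alpha(u-r)}du .
\]
The prefactor $L$ would be raised to the power $m$ on tensors of rank $m$. We remove it by passing to the norms
\[
|\theta|_t=\sup_{0\le r\le t}e^{\lambda(t-r)/2}|U(t,r)^\top\theta| .
\]
These satisfy $|\theta|\le|\theta|_t\le L|\theta|$ and $|U(t,r)^\top\theta|_r\le e^{-\lambda(t-r)/2}|\theta|_t$.

For a homogeneous polynomial $P(\theta)$, let $\|P\|_t$ be the norm of its symmetric multilinear form with respect to $|\cdot|_t$. For a time dependent polynomial put $\|P\|=\sup_{t<T}\|P(t)\|_t$. Symmetrization does not increase the norm of a multilinear form, so $\|PQ\|\le\|P\|\|Q\|$. If $P$ and $Q$ have degree $m\ge1$ and
\[
\partial_tP=\theta\cdot(J-\alpha)\partial P+Q,\qquad P(0)=0,
\]
then $P(t,\theta)=\int_0^tQ(r,U(t,r)^\top\theta)\,dr$. We write $P=\mathcal DQ$, and obtain
\begin{equation}\label{eq:duh}
\|\mathcal DQ\|\le\frac2{m\lambda}\|Q\| .
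\end{equation}

Put $S=\theta\cdot\bar a+\Psi$ and $Y=e^\Psi$, and let a subscript $m$ denote the homogeneous part of degree $m$. Thus $\Psi_1=\theta\cdot(a-\bar a)$, and $\Psi_m=C_m/m!$ for $m\ge2$. Expanding $\Phi$ about $\bar a$ turns (\ref{eq:hier}) into the linear equation
\begin{equation}\label{eq:lin}
\partial_tY=\theta\cdot(J-\alpha)\partial Y+\sum_{p,q}{}'\,h^pB_{pq}Y,\qquad Y(0)=1 .
\end{equation}
The prime omits $(p,q)=(0,0)$ and $(0,1)$. By (\ref{eq:Phi}),
\begin{equation}\label{eq:B}
B_{pq}=\sum_{l=0}^{\min(p,q)}\sum_i\theta_i\int
\frac{(\vartheta_i\theta\cdot\bar a)^{p-l}\,(\vartheta_i\theta\cdot\partial)^l\,(\vartheta_i\cdot\partial)^{q-l}}{(p-l)!\;l!\;(q-l)!}\,
e^{\ii\omega I_i+\vartheta_i\cdot\bar a}\,\frac{\mu(d\omega)}{\ii\omega},
\end{equation}
again with all derivatives on the right. This operator has $q$ derivatives and coefficients of degree $p+1$. The summand with index $l$ comes from the Taylor term of $\Phi$ of order $p+q-l$.

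\begin{lemma}\label{lem:B}
Let $P_1,\dots,P_b$ be homogeneous of degrees $m_1,\dots,m_b$. Apply $B_{pq}$ to their product, and keep one term of the Leibniz rule, in which $r_\nu$ specified derivatives act on $P_\nu$. For either choice of $|\cdot|$, the result has norm at most
\[
L_1^{p+q}N^{-p}\prod_\nu\frac{m_\nu!}{(m_\nu-r_\nu)!}\|P_\nu\| ,
\]
where $L_1$ is a constant. The same holds if some values of $l$ are omitted from \textup{(\ref{eq:B})}.
\end{lemma}

\begin{proof}
Since $|\vartheta_{ij}|\le|\omega w_{ij}|$, (A1) gives
\[
|\vartheta_i|_t\le L|\omega|,\qquad
|\vartheta_i\theta|_t\le\frac{L|\omega|}N|\theta|_t,\qquad
|\vartheta_i\theta\cdot\bar a|\le\frac{L|\omega|}N|\theta|_t .
\]
The exponential in (\ref{eq:B}) has modulus at most one, because $\operatorname{Re}\vartheta_{ij}\le0$ and $\bar a_j\ge0$. The sum over $i$ costs at most $\|\theta\|_1\le|\theta|_t$. With $r=p+q-l\ge1$, the integral over $\omega$ is bounded by $\int|\omega|^{r-1}|\mu|(d\omega)\le M(r-1)!\,\sigma^{1-r}$. Finally, $r!/((p-l)!\,l!\,(q-l)!)\le3^r$.
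\end{proof}

The estimates below use the majorant
\[
\mathcal M(u,x)=\frac2\lambda\sum_{p,q}{}'\,L_1^{p+q}u^px^q ,
\]
which is at most $L(u+x^2)/\lambda$ for small $u,x\ge0$. We fix $\rho=c_1\lambda$, with $c_1\le1/A$ so small that
\begin{equation}\label{eq:rho}
\mathcal M(\rho^2,3\rho)\le\rho/4 .
\end{equation}
We also put
\[
G_0=N\rho^3=c_1^3G,\qquad k_*=\lfloor c_2G\rfloor,\qquad K=2k_* .
\]
The constant $c_2\le c_1^3/6$ will be fixed in section~\ref{sec:master}.

\subsection{Truncation of the cumulant hierarchy}

\begin{proposition}\label{prop:cl}
Let $k\le k_*$. For $|h|\le G_0/k$ the equations of order $k$ have a solution $\Psi^{(k)}$ on $[0,T)$, holomorphic in $h$, with
\begin{equation}\label{eq:ball}
\sum_{m=1}^km\,(k/\rho)^{m-1}\|\Psi_m^{(k)}\|\le\rho
\end{equation}
in either norm. Moreover $\Psi_m^{(k)}=O(h^{\max(1,m-1)})$ as $h\to0$.
\end{proposition}

\begin{proof}
Put $R=k/\rho$ and $\|\Psi\|_R=\sum_{m\le k}mR^{m-1}\|\Psi_m\|$. The equations read $\Psi=\mathcal T\Psi$, where $\mathcal T\Psi$ is $\mathcal D$ applied to the retained terms of $\sum'h^pe^{-\Psi}B_{pq}e^\Psi$.

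In such a term the $q$ derivatives are partitioned into $b$ nonempty blocks, which act on factors $\Psi_{m_1},\dots,\Psi_{m_b}$. We now allow $m_\nu=1$. These factors have grade zero, and summing over them reproduces the Taylor series of the coefficients about $\bar a$. The term has degree
\[
m=p+1+\sum_\nu m_\nu-q ,
\]
and it is retained if $p+\sum_\nu(m_\nu-1)<k$.

Fix $b$ and the $m_\nu$, and sum the factorials of Lemma~\ref{lem:B} over the partitions. The result is
\begin{equation}\label{eq:count}
\frac{q!}{b!}\sum_{\substack{r_1+\dots+r_b=q\\ r_\nu\ge1}}\prod_\nu\binom{m_\nu}{r_\nu}
\le\frac{q!}{b!}\binom{\sum_\nu(m_\nu-1)}{q-b}\prod_\nu m_\nu
\le\binom qbk^{q-b}\prod_\nu m_\nu .
\end{equation}
The first step uses $\binom mr\le m\binom{m-1}{r-1}$ and Vandermonde's identity. The second uses the bound on the grade.

The factor $1/m$ in (\ref{eq:duh}) cancels the factor $m$ in $\|\cdot\|_R$. Also $R^{m-1}=R^pR^{b-q}\prod_\nu R^{m_\nu-1}$. Summing over the $m_\nu$ and then over $b$ gives
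\[
\|\mathcal T\Psi\|_R\le\mathcal M\Big(\frac{|h|R}N,\ \frac kR+\|\Psi\|_R\Big).
\]
Here $|h|R/N\le\rho^2$ and $k/R=\rho$. By (\ref{eq:rho}), $\mathcal T$ maps the complex ball of radius $2\rho$ holomorphically into the ball of radius $\rho/4$. By Cauchy's estimate it is a contraction on the ball of radius $\rho$. The iterates $\mathcal T^j0$ converge uniformly in $h$, so the fixed point is holomorphic.

The iterates vanish at $h=0$. The grade of a term of degree $m$ is $m-1+q-b\ge m-1$, so they also retain the property $\Psi_m=O(h^{m-1})$.
\end{proof}

The bound on the grade is what makes (\ref{eq:count}) work. It limits the total rank of all the cumulants in a term, and not just the rank of each one.

We now compare successive orders. A monomial of grade $g$ is $O(h^g)$. Hence $\Psi^{(j+1)}$ solves the equations of order $j$ modulo $h^j$. With coefficients in the finite dimensional algebra $\mathbb C[h]/(h^j)$, these are ordinary differential equations with a unique solution. Therefore $\Psi^{(j+1)}-\Psi^{(j)}=O(h^j)$.

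By (\ref{eq:ball}) and $(m-1)!\le j^{m-1}$, both $m!\,\Psi_m^{(j)}$ and $m!\,\Psi_m^{(j+1)}$ have norm at most $\rho^m$ on the disc $|h|\le G_0/(j+1)$, for $m\le j$. The Schwarz lemma bounds their difference at $h=1$ by $2\rho^m((j+1)/G_0)^j$. Since $k_*\le G_0/6$, these bounds decrease by at least a factor two at each step up to $k_*$. In the $\ell^1$ case $|e_i|_t\le A$, and $A\rho\le\lambda$. Thus
\begin{equation}\label{eq:tele}
\big\|C_m^{(k')}-C_m^{(k)}\big\|_\infty\le4\lambda^m(2k/G_0)^k,\qquad m\le k\le k'\le k_* .
\end{equation}
The Schwarz lemma applied to $\Psi_m^{(k)}=O(h^{m-1})$ itself gives, from (\ref{eq:ball}),
\begin{equation}\label{eq:tree}
\big\|C_m^{(k)}\big\|_\infty\le(m-1)!\,\lambda\,(\lambda/G_0)^{m-1},\qquad 2\le m\le k\le k_* .
\end{equation}
Both estimates hold at all times in $[0,T)$.

\subsection{Truncation of the moment hierarchy}

It remains to compare the single truncation $\Psi^{(k_*)}$ with the network. We go through the linear equation (\ref{eq:lin}), because moments are easier to bound than cumulants. From here on $|\cdot|$ is the norm $\|\cdot\|_d$. Put
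\[
\|Y\|_*=\sup_{m\ge0}m!\,\rho^{-m}\|Y_m\| .
\]
Define $\mathcal A_hY$ as follows. Apply $\sum'h^pB_{pq}$ to $Y$, keeping only the summands of (\ref{eq:B}) with $p+q-l\le K$. Then keep the degrees $1,\dots,K$ of the result and apply $\mathcal D$.

Degree $m$ receives contributions from $Y_{m-p-1+q}$, so only degrees up to $2K$ enter. By Lemma~\ref{lem:B} and (\ref{eq:duh}), for $|h|\le G_0/K$,
\begin{equation}\label{eq:A}
\begin{aligned}
m!\,\rho^{-m}\|(\mathcal A_hY)_m\|
&\le\frac2{m\lambda}\sum_{p<m,\;q}\!\!{}'\ L_1^{p+q}\Big(\frac{|h|}N\Big)^p\frac{m!}{(m-p-1)!}\,\rho^{q-p-1}\|Y\|_*\\
&\le\frac1\rho\,\mathcal M\Big(\frac{|h|K}{N\rho},\rho\Big)\|Y\|_*\le\frac14\|Y\|_* .
\end{aligned}
\end{equation}
Hence $Y^h=1+\mathcal A_hY^h$ has a unique bounded solution. It is holomorphic in $h$ and satisfies $\|Y^h-1\|_*\le1/3$. We write $Y^\circ$ for its value at $h=1$.

\begin{proposition}\label{prop:mom}
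Let $\tilde Y$ be a polynomial of degree at most $K$ with constant term $1$, and suppose $\|\tilde Y-Y^\circ\|_*\le\eta\le1/6$. Then, at $h=1$,
\[
\big\|(\log\tilde Y)_m-\Psi_m^{(k_*)}\big\|\le2(2\rho)^m\big(\eta+2^{-k_*}\big),\qquad 1\le m\le k_* .
\]
\end{proposition}

\begin{proof}
Work first modulo $h^{k_*}$. The discarded monomials vanish, so $Y=\exp\Psi^{(k_*)}$ solves the full equation (\ref{eq:lin}). All sums are finite, since $\Psi^{(k_*)}=O(h)$. Because $\max(1,m-1)\ge m/2$, we have $Y_m=O(h^{m/2})$. So the degrees above $K$ vanish. A summand of $h^pB_{pq}Y$ with $p+q-l>K$ is $O(h^{p+q/2})$, and it vanishes too. Thus $Y$ solves the finite linear system that defines $Y^h$, and
\begin{equation}\label{eq:match}
(\log Y^h)_m=\Psi_m^{(k_*)}+O(h^{k_*}).
\end{equation}

Now use the Banach algebra of polynomials modulo degrees above $K$, with norm $\sum_m(2\rho)^{-m}\|P_m\|$. If $P_0=0$, this norm is at most $(e^{1/2}-1)\|P\|_*\le\frac23\|P\|_*$. Both $Y^h$ and $\tilde Y$ therefore lie within $1/3$ of the identity, where the logarithm is Lipschitz with constant $3/2$. This gives
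\[
\|(\log\tilde Y-\log Y^\circ)_m\|\le(2\rho)^m\eta,\qquad\|(\log Y^h)_m\|\le(2\rho)^m .
\]
Also $\|\Psi_m^{(k_*)}\|\le\rho^m$. The last two bounds hold on the disc $|h|\le G_0/K$, whose radius exceeds $2$. The Schwarz lemma applied to (\ref{eq:match}) completes the proof.
\end{proof}

\section{Comparison with the Master Equation}
\label{sec:master}

The Poisson-Charlier polynomials are generated by
\[
\Ch_\theta(n)=e^{-\theta\cdot\bar a}\prod_i(1+\theta_i)^{n_i},
\]
and the moment series of the network is $\E\,\Ch_\theta(n)$. We cannot bound its high coefficients directly, because they can be dominated by rare escapes from the neighborhood of $a^0$. We therefore work with a network in which escapes are suppressed by a feedback that is seldom active.

\begin{lemma}\label{lem:control}
One can construct, together with $n$, a process $\tilde n$ with the same initial state, decay rates $\alpha\tilde n_i$, and predictable activation rates $\tilde F_i\in[0,M]$, such that for $t<T$ and every $i$:
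\begin{itemize}
\item[(a)] $\|\tilde F_i-F_i(\tilde n)\|_{L^2}\le e^{-cG}$;
\item[(b)] $\|\Ch_\theta(\tilde n)\|_{L^2}\le L\exp\big(L\|\theta\|_d^2/(N\lambda)\big)$ for complex $\theta$ with $\|\theta\|_d\le cN$;
\item[(c)] $\Prob\big(n_i(t)\ne\tilde n_i(t)\big)\le e^{-cG}$ under any of the conditions \textup{(i)--(iii)} of Theorem~\ref{thm:main}, provided the constants in those conditions are suitably chosen.
\end{itemize}
\end{lemma}

The proof is in the appendices. Its constants do not depend on $c_2$.

\subsection{The remainder of the hierarchy}

Let $\Ch_r[\theta^1,\dots,\theta^r]$ be the $r$th derivative of $\Ch_\theta(\tilde n)$ at $\theta=0$, in directions with $\|\theta^\nu\|_d\le1$. Apply Cauchy's formula to $\theta=\sum_\nu z_\nu\theta^\nu$ on the torus $|z_\nu|=\sqrt{N\lambda/r}$. If $r\le2K$ and $c_2$ is small, Lemma~\ref{lem:control}(b) applies and gives
\begin{equation}\label{eq:crude}
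\big\|\Ch_r[\theta^1,\dots,\theta^r]\big\|_{L^2}\le\Big(\frac{Lr}{N\lambda}\Big)^{r/2}\le\rho_0^r,
\qquad\rho_0=\Big(\frac{2LK}{N\lambda}\Big)^{1/2}.
\end{equation}
Since $K\le2c_2N\lambda^3$, the ratio $\rho_0/\lambda$ is as small as we wish when $c_2$ is small. We require in particular that $\rho_0\le\rho/2$ and $W\rho_0\le\sigma/2$.

Next we approximate the rates by polynomials. Since $\prod_j(1+\vartheta_{ij})^{n_j}=e^{\ii\omega(wn)_i}$,
\[
F_i(n)=f(0)+\int\big(e^{\ii\omega I_i+\vartheta_i\cdot\bar a}\,\Ch_{\vartheta_i}(n)-1\big)\frac{\mu(d\omega)}{\ii\omega}.
\]
Let $F_i^K$ be obtained by replacing $\Ch_{\vartheta_i}$ with its Taylor polynomial of degree $K$ in $\vartheta_i$. The Poisson expectation of $\Ch_\theta$ at mean $a$ is $e^{\theta\cdot(a-\bar a)}$. So the normal ordered form of $F_i^K$ is the Taylor polynomial of $\Phi_i$ of degree $K$ at $\bar a$.

To bound $F_i-F_i^K$, put $R_1=\sqrt{KN\lambda}$ and recall that $\|\vartheta_i\|_d\le W|\omega|$. We split the integral in two.

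If $2W|\omega|\le R_1$, apply Cauchy's formula to $z\mapsto\Ch_{z\vartheta_i}(\tilde n)$ on the circle $|z|=R_1/(W|\omega|)$. The Taylor remainder at $z=1$ has $L^2$ norm at most $L^K(W|\omega|/R_1)^{K+1}$. Integration against $|\mu|(d\omega)/|\omega|$ gives at most $L^KK!/R_1^{K+1}\le(LK/R_1)^K$. This is at most $2^{-K}$ for small $c_2$, which we now fix.

If $2W|\omega|>R_1$, the untruncated product $e^{\vartheta_i\cdot\bar a}\Ch_{\vartheta_i}$ has modulus one. By (\ref{eq:crude}), the truncated one has $L^2$ norm at most $e^{\rho_0W|\omega|}\le e^{\sigma|\omega|/2}$. These frequencies contribute at most $Le^{-cR_1}$, and $R_1\ge cG$.

Together with Lemma~\ref{lem:control}(a), this proves
\begin{equation}\label{eq:delta}
\delta:=\sup_{i,\;t<T}\big\|\tilde F_i-F_i^K(\tilde n)\big\|_{L^2}\le e^{-cG}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\hat Y(\theta)=\E\,\Ch_\theta(\tilde n)$. It has moments of all orders, because the activation rates are bounded. The transitions of $\tilde n$ and the equation for $\bar a$ give
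\[
\partial_t\hat Y=-\alpha\,\theta\cdot\partial\hat Y+\sum_i\theta_i\,\E\big[(\tilde F_i-\Phi_i(\bar a))\,\Ch_\theta(\tilde n)\big],\qquad\hat Y(0)=1 .
\]
Replacing $\tilde F_i$ by the polynomial $F_i^K(\tilde n)$ turns this into (\ref{eq:lin}) at $h=1$, with exactly the summands $p+q-l\le K$. By (\ref{eq:crude}), (\ref{eq:delta}) and the Cauchy-Schwarz inequality, the error made in degree $m\le K$ has norm at most $\delta\rho^{m-1}/(m-1)!$.

Let $\tilde Y$ be the part of $\hat Y$ of degree at most $K$, and $Y^+$ the part of degrees $K+1,\dots,2K$. By (\ref{eq:duh}),
\[
\tilde Y=1+\mathcal A_1\tilde Y+\mathcal A_1Y^++Y^{\rm err},\qquad\|Y^{\rm err}\|_*\le\frac{2\delta}{\lambda\rho}.
\]
By (\ref{eq:crude}), $\|\tilde Y\|_*\le1$ and $\|Y^+\|_*\le2^{-K}$. The contraction (\ref{eq:A}) then gives $\|\tilde Y-Y^\circ\|_*\le e^{-cG}$.

Let $\tilde C_m$ be the normal ordered cumulants of $\tilde n$. Since $|e_i|_t\le LN$, Proposition~\ref{prop:mom} yields
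\begin{equation}\label{eq:tilde}
\big\|\tilde C_m(t)-C_m^{(k_*)}(t)\big\|_\infty\le m!\,(LN)^me^{-cG},\qquad m\le k_*,\quad t<T .
\end{equation}

We now return to $n$. Both $n_i$ and $\tilde n_i$ are dominated by Poisson variables of mean $M/\alpha$. A product of $r\le m$ activities, or the corresponding falling factorial, therefore has $L^2$ norm at most $(Lm)^r$. By Lemma~\ref{lem:control}(c), its expectations in the two processes differ by at most $2(Lm)^r(me^{-cG})^{1/2}$. A normal ordered cumulant is a sum, over at most $m^m$ partitions, of products of these factorial moments, with coefficients of size at most $m!$. Hence $\|C_m-\tilde C_m\|_\infty\le(Lm)^{4m}e^{-cG}$.

Combining this with (\ref{eq:tilde}), we find a constant $c_3$ such that
\begin{equation}\label{eq:final}
\big\|C_m(t)-C_m^{(k_*)}(t)\big\|_\infty\le e^{-2c_3G},\qquad m\le cG/\log N .
\end{equation}
Decreasing $c$, we may assume that $N^{-2m}\ge e^{-c_3G}$ in this range. For every $k\ge1$ we have $(Lk/G)^k\ge e^{-G/(eL)}$, and this is at least $e^{-c_3G}$ when $L$ is large. So the right side of (\ref{eq:final}) can be absorbed into the bounds (\ref{eq:main}) and (\ref{eq:cum}). These now follow from (\ref{eq:tele}) and (\ref{eq:tree}).

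The bound on $a^{(k)}-a^0$ follows from (\ref{eq:shift}) and from (\ref{eq:tele}) with lower order one. Finally we decrease $c$ so that $cL\le1/e$. \qed

\section{All-to-All Networks, Trees, and the Limits of Truncation}
\label{sec:examples}

We now prove Theorem~\ref{thm:sharp}. The gain is logistic and $\alpha=1$.

Consider $N$ neurons with $w_{ij}=W/N$, a constant input $I$ and identical initial means. The normal ordered gain is a function $\phi$ of the average activity $x$,
\[
\phi(x)=\E f(I+WX/N),\qquad X\text{ Poisson with mean }Nx .
\]
For fixed $l$ and bounded $x\ge0$, $\phi^{(l)}(x)=W^lf^{(l)}(I+Wx)+O(1/N)$, uniformly in $I$. With $y=N^{-2}\sum_{ij}C_{ij}$, the equations (\ref{eq:two}) become
\begin{equation}\label{eq:aa}
\dot x=-x+\phi(x)+\tfrac12\phi''(x)y,\qquad
\dot y=-2(1-\phi'(x))y+\frac2N\phi'(x)x .
\end{equation}

\subsection{The order of truncation}

Take $W=1$ and $I=0$, and start at the equilibrium $a_*=f(a_*)$. Add a readout neuron $0$, initially silent, which receives weight $1/N$ from each of the others, has constant input $I_0$, and projects nowhere. Condition (iii) holds with $\lambda=1/2$, since $f'\le1/4$. The cumulants of the population do not depend on $I_0$ at any order of truncation.

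Let $\phi_0$ be the normal ordered gain of the readout, and let $y_m$ be the average entry of $C_m$ over the population. The equation for $a_0$ is driven by terms $\phi_0^{(m_1+\dots+m_b)}(x)\,y_{m_1}\cdots y_{m_b}$ with numerical coefficients and all $m_\nu\ge2$. A term of grade $g$ involves a derivative of order at most $2g$. Equality occurs only for the term $\phi_0^{(2g)}(x)(y_2/2)^g/g!$.

Fix $k$ and pass from order $k$ to order $k+1$. By (\ref{eq:tele}), $x$ and the $y_m$ change by $O(N^{-k})$. This affects the old terms through derivatives of order at most $2k-1$. By (\ref{eq:tree}), the new terms, of grade $k$, are also $O(N^{-k})$. In both truncations $x=a_*+O(1/N)$. Integrating in time, we obtain, uniformly in $I_0$,
\[
N^k\big(a_0^{(k+1)}-a_0^{(k)}\big)(1)=\sum_{l=0}^{2k}b_l\,f^{(l)}(I_0+a_*)+o(1).
\]
The $b_l$ are bounded in $N$ and independent of $I_0$, and
\[
b_{2k}=\frac1{k!}\int_0^1e^{-(1-t)}\big(Ny_2(t)/2\big)^kdt .
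\]
By (\ref{eq:aa}) and (\ref{eq:tele}), $Ny_2$ converges to a nonnegative function that is bounded below by a constant on $[1/2,1]$. Hence $b_{2k}\ge c^k/k!$ for large $N$.

Since $f'=f-f^2$, the derivative $f^{(l)}$ is a polynomial in $f$ with leading term $(-1)^l\,l!\,f^{l+1}$. The sum above is thus a polynomial of degree $2k+1$ in $f(I_0+a_*)\in(0,1)$, with leading coefficient $(2k)!\,b_{2k}$. By Chebyshev's theorem, a monic polynomial of degree $d$ has supremum at least $2\cdot4^{-d}$ on $(0,1)$. Some $I_0$ therefore makes the sum at least $(ck)^k$ in absolute value. Theorem~\ref{thm:main} gives $a_0-a_0^{(k+1)}=O(N^{-k-1})$, uniformly in $I_0$. This proves part (a).

\subsection{The distance from a bifurcation}

Take $W=8$. An equilibrium $x$ of the rate equation corresponds to the input $I(x)=\log(x/(1-x))-8x$ and has decay rate $\lambda=1-8x(1-x)$. There is a saddle node at $x_c=(1-2^{-1/2})/2<0.15$, and $f''>0$ there. Start at the equilibrium $x_\lambda<x_c$ whose decay rate is $\lambda$. Then $x_c-x_\lambda$ is of order $\lambda$, and $I(x_c)-I(x_\lambda)$ is of order $\lambda^2$. Since the weights are nonnegative, $\|U^0(t,r)\|_{\infty\to\infty}=e^{-\lambda(t-r)}$.

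Suppose that $G\ge L\log N$. The solutions of orders one and two stay within $L\lambda/G$ of $x_\lambda$. In this range $0<1-\phi'\le2\lambda$, while $x$, $\phi'$ and $\phi''$ are bounded below by a positive constant. By (\ref{eq:aa}), $y\ge0$, and $y\ge c/(N\lambda)$ for $t\ge1/\lambda$. The difference $\Delta=a_i^{(2)}-a_i^{(1)}$ obeys
\[
\dot\Delta=-\gamma(t)\Delta+\tfrac12\phi''y,\qquad 0<\gamma\le2\lambda .
\]
Therefore $\Delta(2/\lambda)\ge c/(N\lambda^2)=c\lambda/G$. Condition (ii) holds because $\beta\le N$. So $|a_i-a_i^{(2)}|\le\lambda(2L/G)^2$, and the first assertion of (b) follows.

Suppose now that $G\le1$. The total activity is a birth and death chain, with birth rate $b_j=Nf(I+8j/N)$ and death rate $j$ in state $j$. Its reversible weights satisfy $\pi_{j+1}/\pi_j=b_j/(j+1)$. On $[0,3/4]$,
\[
f(I+8x)-x\ge c(x-x_c)^2-L\lambda^2 .
\]
For $j\le3N/4$ the ratio $\pi_{j+1}/\pi_j$ is therefore at least one, except on a window of $LN(\lambda+N^{-1/2})$ states. In that window its logarithm is at least $-L(\lambda^2+1/N)$. Since $G\le1$, it follows that $\pi_l\le L\pi_j$ for $l\le j\le3N/4$.

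The mean time to pass from $j$ to $j+1$ is $\sum_{l\le j}\pi_l/(b_j\pi_j)\le L$. So the chain reaches $3N/4$ in mean time at most $LN$. Between $N/2$ and $3N/4$ the birth rate exceeds the death rate by a fixed factor. Each excursion below $3N/4$ thus reaches $N/2$ with probability at most $e^{-cN}$, and the expected number of excursions before time $N^2$ is $O(N^3)$. Hence $a_i(N^2)\ge1/2-o(1)$, while $a_i^0<0.15$. This completes part (b).

\subsection{The length of the time interval}

Place $N$ neurons at each vertex of a binary tree of depth $D$. Every neuron receives weight $W/(2N)$ from each neuron at the two children of its vertex. Let $I_i=-W/40$ and $a(0)=0$. Fix $W\ge100$ so large that $We^{1-W/40}\le1/2$.

The region $0\le a_i\le1/W$ is invariant for the rate equation, and the rows of $J^0$ sum to at most $1/2$ there. So (A3) holds with $A=1$ and $\lambda=1/2$. By Theorem~\ref{thm:main}, every truncation of order $k\le cN$ satisfies $a_i^{(k)}\le1/W+O(1/N)$ at all times.

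Construct the network from Poisson marks as in appendix~\ref{app:control}. Say that a vertex is \emph{on} in period $j$ if its total activity is at least $N/20$ throughout $[j,j+1]$. If a child is on in period $j$, the neurons of the parent then have nonnegative input, so they accept every mark of height at most $1/2$. The number of such marks that arrive in period $j$ and survive until time $j+2$ is Poisson, with mean
\[
\tfrac N2(e^{-1}-e^{-2})>N/10 .
\]
With probability at least $1-e^{-cN}$ this number is at least $N/20$, and then the parent is on in period $j+1$. This event depends only on the marks of the parent.

The leaves are independent, and each is on in period $1$ with probability at least $e^{-L_2N}$ for some constant $L_2$. Take $D=\lceil2(L_2+1)N\rceil$. With probability tending to one, some leaf is on in period $1$. The first such leaf is independent of the marks at the other levels. So the root is on in period $D+1$ with probability at least $1-De^{-cN}-o(1)$. By symmetry, each neuron of the root has $a_i(D+1)\ge1/20-o(1)$. This proves part (c). \qed

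\section{Discussion}

Under (A1)--(A3), the activity equations of \citet{bcc} are the first members of a sequence of approximations whose errors are controlled neuron by neuron. The size of the network does not enter the error, as those authors anticipated. It enters only through the length of time for which the estimate holds.

The power $\lambda^3$ has a simple origin. The variance of the synaptic input is of order $1/(N\lambda)$, which is the quantity computed in \citet{bcc}. Near a saddle node, however, the linearization is valid only within a distance $\lambda$ of the equilibrium. The variance must therefore be compared with $\lambda^2$. At bifurcations where the noise or the quadratic term also vanishes, a weaker condition may suffice.

The time limit has a different origin. A large local fluctuation has probability $e^{-cN}$, and the truncations considered here do not register it. On a tree, the number of places from which it can reach a given neuron grows exponentially in time, and after a time of order $N$ one of them supplies it. Estimate (\ref{eq:tilde}) shows what the truncated equations describe after that. They continue to give the statistics of the network in which escapes are suppressed.

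Several cases are outside these results. Assumption (A3) concerns the maximum norm and is stronger than a condition on eigenvalues. The bound on total input excludes dense networks with weights of size $N^{-1/2}$. Assumption (A2) excludes the rectified gain simulated in \citet{bcc}, as well as correlated initial states. We have not tried to remove the logarithm from the condition on $G$. Nor do we make any claim about the limit $k\to\infty$ at fixed $N$.

\appendix

\section{The controlled network}
\label{app:control}

We use the thinning construction of point processes \citep[see][]{bm}. Each neuron has an independent Poisson process of marks $(r,\tau,u)$, with intensity $dr\,\alpha e^{-\alpha\tau}d\tau\,du$ on $(0,\infty)^2\times[0,M]$. A mark is accepted if its height $u$ is at most the activation rate just before time $r$. It then adds one to the activity on $[r,r+\tau)$. The initial activations have $r=0$ and exponential lifetimes. The processes $n$ and $\tilde n$ use the same marks and the same initial activations.

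Let
\[
g_i(v)=f(s_i^0+v)-f(s_i^0)-f'(s_i^0)v ,
\]
so that $|g_i(v)|\le L\min(v^2,|v|)$. Let $\hat g_i(v)$ be $g_i(v)$ clipped to the interval $\pm\lambda|v|/(2AW)$. Then $\hat g_i(v)=g_i(v)$ for $|v|\le c\lambda$. Define $\tilde n$, together with a feedback variable $z$, by
\begin{equation}
\begin{gathered}
y=\tilde n-a^0+z,\qquad v=wy,\qquad\tilde F_i=f(s_i^0+v_i),\\
\dot z_i=-\alpha z_i+\hat g_i(v_i)-g_i(v_i),\qquad z(0)=0 .
\end{gathered}
\end{equation}
The equation for $z$ is Lipschitz, so the process is well defined and has all moments bounded on bounded time intervals.

Introduce the noise
\[
\xi(t)=\tilde n(t)-e^{-\alpha t}a(0)-\int_0^te^{-\alpha(t-r)}\tilde F(r)\,dr .
\]
Then $y=\xi+\int_0^te^{-\alpha(t-r)}(J^0y+\hat g(v))\,dr$. Solving for $y$ gives
\begin{equation}\label{eq:y}
y(t)=\Big[\xi(t)+\int_0^tU^0(t,u)J^0(u)\xi(u)\,du\Big]+\int_0^tU^0(t,u)\,\hat g(v(u))\,du .
\end{equation}

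Fix a real $\theta$ with $\|\theta\|_d\le1$, and let $X$ be its scalar product with the bracket. Then $X$ is a compensated sum over accepted activations. An activation $(r,\tau)$ of neuron $j$, with $r\le t$, contributes
\[
\varphi_j(r,\tau)=\theta_j\mathbf 1_{t<r+\tau}+\int_r^{\min(t,r+\tau)}\big(\theta^\top U^0(t,u)J^0(u)\big)_j\,du .
\]
By (A1) and (A3),
\[
\|\varphi(r,\tau)\|_d\le L(1+\tau)e^{-\lambda(t-r-\tau)_+},
\]
and $\sum_j\varphi_j^2\le\|\varphi\|_d^2/N$. In the filtration that reveals each lifetime at birth, the intensity of accepted activations is at most $M(dr+\alpha^{-1}\delta_0(dr))\,\alpha e^{-\alpha\tau}d\tau$. The exponential supermartingale gives, for real $\zeta$ with $|\zeta|\le cN$,
\[
\log\E e^{\zeta X}\le\frac{L\zeta^2}N\int_0^\infty(1+\tau)^2\Big(\tau+\frac1\lambda\Big)e^{L|\zeta|(1+\tau)/N}e^{-\alpha\tau}d\tau\le\frac{L\zeta^2}{N\lambda}.
\]
Taking $|\zeta|=\min(\sqrt{pN\lambda},cN)$, we obtain for every $p\ge2$
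\[
\|X\|_{L^p}\le L\gamma_p,\qquad\gamma_p=\sqrt{p/(N\lambda)}+p/N .
\]

The last term of (\ref{eq:y}) contributes at most $(2W)^{-1}\sup_{u\le t}\max_i\|v_i(u)\|_{L^p}$ to $\|\theta\cdot y(t)\|_{L^p}$. Choosing for $\theta$ the rows of $w/W$ shows that $\|v_i\|_{L^p}\le L\gamma_p$, uniformly in time. The same bound follows for $\theta\cdot y$. It also holds for $z_i$, since $|\hat g_i-g_i|\le L|v_i|$. With (\ref{eq:shift}) we conclude that
\begin{equation}\label{eq:Lp}
\|\theta\cdot(\tilde n-\bar a)\|_{L^p}\le L\gamma_p\|\theta\|_d .
\end{equation}

Markov's inequality, with $p$ a small multiple of $G$, gives $\Prob(|v_i|>c\lambda)\le e^{-c'G}$. The source of $z_i$ vanishes off this event, so $\|z_i\|_{L^2}\le Le^{-c'G/4}$ by H\"older's inequality. Since $\tilde F_i=f(I_i+(w\tilde n)_i+(wz)_i)$, part (a) of Lemma~\ref{lem:control} follows.

For part (b), let $\theta$ be complex with $\|\theta\|_d\le cN$. Put $\theta_j'=\operatorname{Re}\theta_j+|\theta_j|^2/2$, so that $\|\theta'\|_d\le2\|\theta\|_d$ and $|1+\theta_j|\le e^{\theta_j'}$. Then
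\[
|\Ch_\theta(\tilde n)|\le\exp\big(\theta'\cdot(\tilde n-\bar a)+L\|\theta\|_d^2/N\big).
\]
Expanding the square of this exponential in a power series and using (\ref{eq:Lp}) gives (b).

\section{Propagation of discrepancies}
\label{app:couple}

We prove part (c) of Lemma~\ref{lem:control}. Let $\epsilon=e^{-cG}$ be the bound in part (a). Let $D_i(t)$ count the marks of neuron $i$ that are alive at time $t$ and were accepted by exactly one of the two processes. Then $|n_i-\tilde n_i|\le D_i$, and
\[
\E D_i(t)\le\int_0^te^{-\alpha(t-r)}\Big(W\sup|f'|\,\max_j\E D_j(r)+\epsilon\Big)dr .
\]
With $\kappa=W\sup|f'|-\alpha$, Gronwall's inequality gives
\[
\E D_i(t)\le\epsilon\int_0^te^{\kappa r}dr .
\]
This is at most $\sqrt\epsilon$ under condition (i), if its constant is small. It is at most $\epsilon/\lambda$ under condition (iii).

For condition (ii), let $\Lambda$ be the set of neurons from which $i$ can be reached along at most $R$ weights. Let $\tau_*$ be the first time that a mark of some $j\in\Lambda$ has height between $\tilde F_j$ and $F_j(\tilde n)$. Then $\Prob(\tau_*\le t)\le\beta(R)\,t\,\epsilon$.

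Before $\tau_*$, a discrepancy at $j\in\Lambda$ requires a mark of height between $F_j(n)$ and $F_j(\tilde n)$. Hence $d_j(t)=\E[D_j(t)\mathbf 1_{t<\tau_*}]$ satisfies
\[
d_j(t)\le L\int_0^t\sum_l|w_{jl}|\,d_l(r)\,dr,\qquad j\in\Lambda,
\]
while $d_j\le M/\alpha$ for all $j$. Iterating $R$ times gives $d_i(t)\le L(Lt)^R/R!$. This is at most $e^{-N}\le e^{-G}$ when $R$ is a large multiple of $t+N$. Therefore
\[
\Prob\big(n_i(t)\ne\tilde n_i(t)\big)\le\beta(R)\,t\,\epsilon+e^{-G},
\]
which proves (c) under condition (ii). \qed

\end{document}
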